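# The Optimal Convergence Rate per Round for Blind Demixing with Gaussian Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind demixing removes pilots from multi-user transmission, and the receiver pays for this with decoding iterations. We determine how fast these iterations can converge in the noiseless model with Gaussian encoders. There are $s$ users, messages of length $N$, unknown $K$-tap channels, and $L\ge(1+c)s(N+K)$ samples, with $L$ polynomial in $N$. A round consists of products with the encoders followed by products with their adjoints, so a gradient or a Hessian-vector product takes one round. For Gaussian messages and channels, we consider all algorithms that access each encoder through at most a small multiple of $N/\log L$ products. Up to a prefactor quasi-polynomial in $L$, none of them contracts the error of any user faster than $(1-\varepsilon)\sqrt{sN/(L-sK)}$ per round. When $L\le sN^2/\log^4L$, a weighted heavy-ball method attains the factor $(1+\varepsilon)\sqrt{sN/(L-sK)}$ from an accurate starting point. No starting point is needed if also $L\ge s(N+K)\log^7L$. The lower bound combines a dilation of the posterior distribution with Lelong's monotonicity theorem for complex varieties.

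## I. Introduction

Short-packet applications, such as remote control and machine-type communication, impose tight limits on latency. Part of the delay is spent transmitting pilots, and part is spent decoding. Blind demixing removes the first part by recovering all messages from one superposition of unknown multipath channels. The cost of decoding then becomes the central issue.

Dong, Yang and Shi [1] proposed Riemannian algorithms to reduce both the number of iterations and the cost of each one. For Gaussian encoders, they prove that gradient descent contracts the error by $1-\Omega(1/(s\kappa))$ per step when $L\gtrsim\mu^2s^2\kappa^4\max\{K,N\}\log^8L$. Here $\kappa$ is the ratio between the strongest and weakest signal norms, and $\mu$ is the channel coherence. They also report superlinear convergence of a trust-region method, whose Hessian-vector products cost about as much as gradients. A precise analysis of the iteration complexity is left open.

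In this paper, we ask how far the contraction factor can be improved when every step accesses the encoders as a gradient does. Under the conditions stated in Section V, the answer is $\sqrt\rho$, where

$$\rho=\frac{sN}{L-sK}.$$

### A. Related Works

*1) Algorithms for Blind Demixing:* Nuclear norm minimization was analyzed in [2], [3]. Regularized gradient descent [4], hard thresholding [5] and Wirtinger flow [6] have cheaper iterations. These works give sufficient conditions for particular methods. We know of no earlier lower bound on the convergence rate of general algorithms for this model.

*2) Lower Bounds for Matrix-Vector Algorithms:* Worst-case bounds go back to [7], and bounds against randomized algorithms were obtained from random matrices in [8], [9]. Recently, [10] determined the worst-case complexity of linear systems within a factor of about four. The hard matrices there are chosen for the purpose, so these results do not give the rate for a prescribed measurement model.

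The closest results concern the average case. For Gaussian least squares, optimal methods within the span of past gradients are known [11], with the classical factor $\sqrt{N/L}$. Celentano, Montanari and Wu [12] and Montanari and Wu [13] proved that approximate message passing is optimal among first-order methods for generalized linear models. They treat Lipschitz updates and a fixed number of iterations. In blind demixing, $sK$ unknown channel coefficients couple all the samples. We also allow arbitrary measurable updates and a number of products nearly linear in $N$.

### B. Contributions

Assume that $L\ge(1+c)s(N+K)$ and that $L$ is polynomial in $N$.

1. For Gaussian messages and channels, we prove the lower bound $(1-\varepsilon)\sqrt\rho$ on the contraction per round, up to a quasi-polynomial prefactor. It applies to every user, allows unlimited computation, and holds for a budget of $c_1N/\log L$ products per encoder.
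2. For $L\le sN^2/\log^4L$, we attain the factor $(1+\varepsilon)\sqrt\rho$ locally, with two products per user and round. The message norms and channel gains need only obey quasi-polynomial upper and lower bounds.
3. In the same range, we determine the number of rounds needed for accuracy $e^{-\ell}$, where $\log^5L\le\ell\le N/\log^3L$, up to a factor $1+o(1)$. This uses an accurate prior guess in general, and none when $L\ge s(N+K)\log^7L$.

### C. Organization and Notations

Section II describes the model. Section III derives the posterior distribution used in the lower bound, and Section IV gives the algorithms. Section V states the results, and Section VI concludes. The main proofs are in the appendices.

We write $X^*$ for the conjugate transpose, $X^+$ for the pseudoinverse, and $\|\cdot\|$ for the Euclidean or spectral norm. The projections onto a subspace $U$ and its orthogonal complement are $P_U$ and $P_U^\perp$. The density of $\mathcal{CN}(0,\Sigma)$ is $\varphi(\cdot\,;\Sigma)$. A message is identifiable only up to a scalar, so we measure error by $\sin\angle(\hat x,x)=\operatorname{dist}(x,\mathbb C\hat x)/\|x\|$.

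## II. System Model and Problem Formulation

### A. System Model

Let $B$ consist of the first $K$ columns of the unitary $L\times L$ DFT matrix, with rows $b_j^*$. The frequency-domain encoders $C_k\in\mathbb C^{L\times N}$ have independent $\mathcal{CN}(0,1)$ entries. User $k$ has a message $x_k\in\mathbb C^N$ and a channel $h_k\in\mathbb C^K$. As in [1, Theorem 1], the receiver observes

$$y=\sum_{k=1}^sD_kf_k=W(f)h,\qquad f_k=C_kx_k,\tag{1}$$

where $D_k=\operatorname{diag}(Bh_k)$ and $W(f)=[\operatorname{diag}(f_1)B,\dots,\operatorname{diag}(f_s)B]$.

Throughout, fix $0<c<1$ and $0<\varepsilon\le c/4$, and assume

$$(1+c)s(N+K)\le L\le N^{1/c}.\tag{2}$$

Implicit constants depend only on $c$ and $\varepsilon$, and $N$ is sufficiently large in terms of these. Set

$$M=L-sK,\qquad \rho=\frac{sN}{M}\le\frac1{1+c},\qquad\Lambda=e^{\log^2L}.$$

**Definition 1.** The pair $(x,h)$ is *moderate* if all $\|x_k\|$ and all $|b_j^*h_k|$ lie in $[\Lambda^{-1},\Lambda]$.

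For the lower bound, the signals are independent of each other and of the encoders, with

$$x\sim\mathcal{CN}(m,r^2I),\qquad h\sim\mathcal{CN}(g,r^2I),\qquad 0<r\le1.\tag{3}$$

The receiver knows $(m,g,r)$. The *standard prior* is $m=0$, $g=0$, $r=1$. It describes Rayleigh fading with no side information, and it is moderate with probability $1-o(1/L)$. A small $r$ describes an accurate prior guess.

### B. Rounds of Encoder Products

**Definition 2.** A *$(T,Q)$-algorithm* receives $y$, runs for $T$ rounds, and outputs $\hat x_1,\dots,\hat x_s$. In each round it first obtains forward products $C_ku$ and then adjoint products $C_k^*v$. It obtains at most $Q$ products in total for each $k$ and has no other access to the encoders. The schedule of products is fixed in advance. The query vectors and the output are arbitrary Borel functions of $y$, all earlier answers, and an independent random seed.

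### C. Problem Analysis

A value, gradient or Hessian-vector product of the least-squares objective in [1] takes one round and at most three products per user. Definition 2 therefore covers the iterations of both algorithms in [1], with each inner conjugate-gradient step counted as a round. A spectral initialization is covered when it is computed by an iterative method whose products are counted. Some limit on $Q$ is necessary, because $N$ forward products reveal $C_k$ completely.

## III. Geometry of the Posterior Distribution

### A. A Smoothed Model

To work with densities, we temporarily replace $f_k$ in (1) by

$$f_k=C_kx_k+\sqrt\eta\,e_k.\tag{4}$$

Here $e_k\sim\mathcal{CN}(0,I)$, and $\eta$ has density $\eta_0/\eta^2$ on $[\eta_0,\infty)$. These variables are independent of everything else. Appendix B removes the smoothing by letting $\eta_0\to0$.

Consider a deterministic algorithm with $Q<N/2$ whose first products are the $C_km_k$. At a fixed later stage, let $\tau$ be the list of answers. Let $U_k$ and $V_k$ be the spans of the forward and adjoint queries to $C_k$. The quantities

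$$Z_k=U_k+C_k^*V_k,\qquad n_k=N-\dim Z_k,\qquad\hat C_k=C_k-P_{V_k}^\perp C_kP_{U_k}^\perp$$

are determined by $(y,\tau)$, and $\hat C_k$ vanishes on $Z_k^\perp$. Define

$$p_k=P_{Z_k}x_k,\qquad u_k=\|P_{U_k}^\perp x_k\|^2,\qquad a_k=\|P_{U_k}^\perp p_k\|^2,\qquad\theta_k=1-a_k/u_k.$$

Thus $\theta_ku_k=\operatorname{dist}^2(x_k,Z_k)$, and $\theta_k$ is the fraction of $u_k$ that the adjoint answers leave unexplored.

### B. The Posterior Density

Disintegrate Lebesgue measure along $(h,f)\mapsto W(f)h$ as $dh\,df=d\nu_y\,dy$. By the coarea formula, $\nu_y$ is surface measure on $\{W(f)h=y\}$ divided by $\det(JJ^*)$, where $J=[W(f),D_1,\dots,D_s]$.

**Proposition 1.** *Given $(y,\tau)$, the directions of the vectors $x_k-p_k$ are uniform on the unit spheres of the $Z_k^\perp$ and independent of $(h,f,p,u,\eta)$. The density of the latter with respect to $d\nu_y\,dp\,du\,d\eta$ is proportional to*

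$$\pi\cdot\prod_k\varphi\big(f_k-\hat C_kp_k;\ u_kP_{V_k}^\perp+\eta I\big),\tag{5}$$

*where*

$$\pi=\frac{\mathbf 1_{\eta\ge\eta_0}}{\eta^2}\,e^{-\|h-g\|^2/r^2}\prod_k(u_k-a_k)_+^{n_k-1}\,e^{-(u_k+\|P_{U_k}p_k-m_k\|^2)/r^2}.$$

*Proof.* The joint density of $(x,h,\eta,C,f)$ is the product of the priors and $\prod_k\varphi(f_k-C_kx_k;\eta I)$. Fix $(x,h,\eta,f)$, which fixes $y$, and integrate over $C$ under its prior.

In this integral the algorithm runs on a constant input, and its answers have a law $\mathbb Q_y$. Each answer is linear in $C$ given the earlier answers. Successive Gaussian conditioning, as in Bolthausen's technique (see [14]), shows that given $\tau$ we have $C_k=\hat C_k+P_{V_k}^\perp G_kP_{U_k}^\perp$ in law, with independent standard Gaussian $G_k$. Averaging over $G_k$ gives the Gaussian factors in (5).

The joint law is therefore the product of these factors, the priors of $(x,h,\eta)$, and $dx\,d\eta\,d\nu_y\,\mathbb Q_y(d\tau)\,dy$. Since $m_k\in U_k$, the density depends on $x_k$ only through $(p_k,u_k)$. Polar coordinates in $Z_k^\perp$ give the factor $(u_k-a_k)_+^{n_k-1}$. ∎

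### C. The Dilation Principle

Suppose a vector $v$ with positive entries has unnormalized density $F$, and an event $E$ contributes $F_E$ to that density. For $\lambda\ge1$, integration over $v$ gives

$$F(\lambda v)\ge R\,F_E(v)\ \text{ for all }v\quad\Longrightarrow\quad\mathbb P(E)\le1/R.\tag{6}$$

In outline, we apply (6) to $v=(u,\eta)$ with $\lambda=1+\delta$. The factor $\pi$ grows by about $\prod_k(1+\delta/\theta_k)^N$. The integral of the Gaussian factors loses at most about $\lambda^{M}$. The $\theta_k$ therefore cannot have geometric mean much below $sN/M$. The main difficulty is to obtain the exponent $M$ rather than $L$, and Lemma 5 does this.

## IV. Optimization Ingredients and Algorithms

### A. Balancing the Users

We use a form of radial isotropic scaling, in the spirit of [15].

**Proposition 2.** *Let $S_1,\dots,S_s$ be $M\times M$ Hermitian matrices with eigenvalues between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. There are unique positive weights with $\max_kw_k=1$ such that*

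$$\operatorname{tr}(w_kS_kS^{-1})=M/s\ \text{ for all }k,\qquad S=\sum_kw_kS_k.\tag{7}$$

*They satisfy $w_k\ge\Lambda^{-O(1)}$. Perturbing the $S_k$ within this class by at most $\delta$ in norm changes the weights by at most $\delta\Lambda^{O(1)}$.*

*Proof.* The function $\log\det(\sum_ke^{t_k}S_k)-(M/s)\sum_kt_k$ is invariant under common shifts of the $t_k$ and is coercive on $\{\max_kt_k=0\}$. A minimizer gives (7). Since $S\succeq\Lambda^{-O(1)}I$, (7) implies the lower bound on $w_k$.

Suppose $(1-\delta')S_k\preceq S_k'\preceq(1+\delta')S_k$, and let $w'$ solve (7) for the $S_k'$. Rescale $w'$ so that the ratios $w_k'/w_k$ have maximum $1$, attained at $i$, and minimum $1-\vartheta$. Then $S'\preceq(1+\delta')(1-\vartheta\Lambda^{-O(1)})S$. Comparing (7) at $k=i$ gives

$$1-\delta'\le(1+\delta')(1-\vartheta\Lambda^{-O(1)}).$$

Hence $\vartheta\le\delta'\Lambda^{O(1)}$, which proves stability and uniqueness. ∎

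### B. Algorithms

The first algorithm combines variable projection [16] with Polyak's momentum [17].

> **Algorithm 1: Balanced heavy-ball method**
>
> Given unit vectors $x_k^0$, set $x^{-1}=x^0$, $P_k=I-x_k^0x_k^{0*}$ and $q=(1+\varepsilon/3)\sqrt\rho$. For $t=0,1,\dots$:
>
> 1. Compute $f_k^t=C_kx_k^t$, $h^t=W(f^t)^+y$ and $z^t=y-W(f^t)h^t$.
> 2. If $t=0$, choose $\Pi\in\mathbb C^{M\times L}$ with orthonormal rows and $\Pi W(f^0)=0$. Set $F_k=\Pi\operatorname{diag}(Bh_k^0)$, and solve (7) for $S_k=F_kF_k^*$.
> 3. Set $x_k^{t+1}=x_k^t+\frac sMw_kP_kC_k^*F_k^*S^{-1}\Pi z^t+q^2(x_k^t-x_k^{t-1})$.

For initialization we use the standard device of fresh samples at each stage, as in [18] and the golfing scheme of [2]. It estimates $X_k=h_kx_k^{\mathsf T}$. Write $c_{kj}^{\mathsf T}$ for row $j$ of $C_k$.

> **Algorithm 2: Initialization with $n$ stages**
>
> Split the samples into $2n$ batches by the residue of $j$ modulo $2n$. For $j$ in a batch $\mathcal B$, set $\tilde b_j=(\sum_{l\in\mathcal B}b_lb_l^*)^{-1}b_j$. Start with $\hat X_k=0$. At each stage:
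>
> 1. Set $z_j=y_j-\sum_kb_j^*\hat X_kc_{kj}$.
> 2. Define $Y_k=\hat X_k+\sum_{j\in\mathcal B}z_j\tilde b_jc_{kj}^*$ from a fresh batch, and define $Y_k'$ likewise from another.
> 3. Obtain a unit vector $v_k$ by $\lceil2\log L\rceil$ power iterations on $Y_k^*Y_k$ from a uniformly random unit vector. Set $\hat X_k=Y_k'v_kv_k^*$.
>
> Output $x_k^0=\bar v_k$.

### C. Computational Complexity Analysis

Each step of Algorithm 1 is one round with two products per user. The remaining work is linear algebra with known matrices and one solution of (7). We assume exact arithmetic.

In Algorithm 2, the matrices $Y_k$ and $Y_k'$ are never formed. Applying either one or its adjoint takes one encoder product. The algorithm uses $O(n\log L)$ rounds and $O(n\log L)$ products per user.

## V. Main Results

There are constants $A,c_1>0$, depending only on $c$ and $\varepsilon$, for which the following hold under (2) for all large $N$.

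**Theorem 1.** *Draw $(x,h)$ from any prior of the form (3). For every $(T,Q)$-algorithm with $Q\le c_1N/\log L$,*

$$\mathbb P\Big\{(x,h)\text{ is moderate and }\min_k\sin\angle(\hat x_k,x_k)<r\Lambda^{-A}\big((1-\varepsilon)\sqrt\rho\big)^T\Big\}\le\frac1L.$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Assume also $L\le sN^2/\log^4L$, and fix a moderate pair $(x,h)$. Each of the following holds with probability at least $1-1/L$.*

*(a) For every starting point with $\gamma:=\max_k\sin\angle(x_k^0,x_k)\le\Lambda^{-A}$ and every $T\ge0$, Algorithm 1 satisfies*

$$\max_k\sin\angle(x_k^T,x_k)\le\gamma\Lambda^A\big((1+\varepsilon)\sqrt\rho\big)^T.$$

*(b) Let $\mu=\max_{j,k}\sqrt L\,|b_j^*h_k|/\|h_k\|$. If $L\ge\mu^2s(N+K)\log^5L$, then Algorithm 2 with $n=\lceil2(A+5)\log^2L\rceil$ returns such a starting point, in $O(\log^3L)$ rounds.*

*Proof.* See Appendix C. ∎

Let $T^\star(\ell)$ be the least $T$ for which some $(T,N/\log^2L)$-algorithm achieves error at most $e^{-\ell}$ for all users with probability at least $1/2$.

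**Corollary 1.** *Assume (2), $L\le sN^2/\log^4L$ and $\log^5L\le\ell\le N/\log^3L$. As $N\to\infty$,*

$$T^\star(\ell)=(1+o(1))\,\frac{2\ell}{\log\frac{L-sK}{sN}}$$

*in each of the following cases:*

1. *The prior is standard and $L\ge s(N+K)\log^7L$.*
2. *The prior has $r=e^{-\log^3L}$, and $(m,g)$ satisfies Definition 1 with $\Lambda/2$ in place of $\Lambda$.*

*Proof.* In both cases $(x,h)$ is moderate with probability $1-o(1)$, and $\log(\Lambda^A/r)=o(\ell)$. Theorem 1 gives the lower bound.

For the upper bound, start Algorithm 1 from Algorithm 2 in case 1, where $\mu^2=O(\log L)$ with probability $1-o(1)$. In case 2, start it from $m_k/\|m_k\|$. Since $\log(1+c)\le\log(1/\rho)\le\log L$, initialization takes a vanishing fraction of the rounds. The number of products per user is $O(\ell)$, which is within the budget. Finally, let $\varepsilon\to0$. ∎

Under these hypotheses, the contraction factor in [1] can be improved to $\sqrt\rho$ and no further. The outer iterations of a trust-region method may converge superlinearly, but its total number of gradient, Hessian-vector and objective evaluations still obeys Theorem 1.

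The minimum over $k$ in Theorem 1 shows that concentrating effort on one user does not improve that user's rate. Many products per round do not improve the rate either, within the budget $Q$.

If the channels are known, the proof of Theorem 2(a) applies with $\Pi=I$, $M=L$ and no channel fit, and gives the factor $(1+\varepsilon)\sqrt{sN/L}$. In terms of this rate, not knowing the channels costs $sK$ samples, which is the number of pilots needed to measure them.

## VI. Conclusion and Future Work

We identified $\sqrt{sN/(L-sK)}$ as the optimal contraction factor per round for noiseless blind demixing with Gaussian encoders, in the ranges of Corollary 1. Near $L=s(N+K)$, our upper bound needs an accurate starting point. The lower bound concerns continuous messages and access through products. It does not cover decoders that exploit a finite constellation or read the encoder entries directly. The optimal rate for the Hadamard-type encoders of [1] is a natural next question.

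## Appendix A: Conditioning of the Channel Matrix

Both theorems need a lower bound on $\sigma_{\min}(W(f))$. We use a net argument that groups vectors by their profile, a strategy familiar from [19].

**Lemma 1.** *If the $f_k$ are independent $\mathcal{CN}(0,I_L)$ vectors, then $\sigma_{\min}(W(f))\ge\Lambda^{-A_0}$ with probability at least $1-L^{-2}$, where $A_0$ depends only on $c$.*

*Proof.* Put $a=c/(1+c)$, so that $sK\le(1-a)L$. Let $\Delta=\lceil56/a\rceil$ and $I_0=1+\Delta\lceil\log_2L\rceil$.

View a unit vector $h$ as a $K\times s$ matrix $H$. The entries of $W(f)h$ are independent complex Gaussians with variances $\|b_j^*H\|^2$, which sum to one. Let

$$\mathcal S_i=\{j:\|b_j^*H\|>L^{-i}\},\qquad l_i=|\mathcal S_i|\qquad(i\ge1).$$

Since $1\le l_i\le L$, some $I\in[\Delta+1,I_0]$ has $l_I\le2l_{I-\Delta}$. Choose the least such $I$, and call $(\mathcal S_1,\dots,\mathcal S_I)$ the *type* of $H$. Write $l=l_I$ and $\sigma=\sum_{i\le I}l_i\ge\Delta l/2$. For given $I$ and $l$, there are at most $(LI)^l\le L^{2l}$ types.

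Fix a type. Let $E_i$ be spanned by the eigenvectors of $\sum_{j\in\mathcal S_i}b_jb_j^*$ with eigenvalue at least $1-a/2$. This matrix has trace $Kl_i/L$, so $s\dim E_i\le(1-a/2)l_i$. Every $H$ of the type satisfies

$$\tfrac a2\|P_{E_i}^\perp H\|_F^2\le\sum_{j\notin\mathcal S_i}\|b_j^*H\|^2\le L^{1-2i},$$

and hence $\|P_{E_i}^\perp H\|_F\le L^{1-i}/4$.

Take a set of such matrices with diameter at most $L^{2-i}$, and cover its projection onto $E_i^s$ by balls of radius $L^{1-i}/4$. This splits it into at most $(1+8L)^{(2-a)l_i}\le L^{(2-a/2)l_i}$ pieces of diameter at most $L^{1-i}$. Repeating for $i=1,\dots,I$ gives an $L^{1-I}$-net inside the type, of size at most $L^{(2-a/2)\sigma}$.

We have $\|W(f)\|\le L$ except with probability $e^{-\Omega(L)}$. On this event, if $\|W(f)h\|\le L^{-I_0}$, some net point $h'$ of the same type has $\|W(f)h'\|\le L^{3-I}$. Let $i(j)$ be the first index with $j\in\mathcal S_{i(j)}$. For a fixed $h'$, the probability of the last inequality is at most

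$$\prod_{j\in\mathcal S_I}L^{6-2I+2i(j)}=L^{8l-2\sigma}.$$

For given $I$ and $l$, the union bound is $L^{10l-a\sigma/2}\le L^{-4l}$. Summing over $l\ge1$ and $I\le I_0$ proves the lemma, since $L^{I_0}=\Lambda^{O(1)}$. ∎

## Appendix B: Proof of Theorem 1

We first work in the smoothed model (4), with all bounds uniform in $\eta_0$. Lemma 2 collects regularity properties. Lemma 3 shows that forward products find almost nothing outside $Z_k$. Lemmas 4 and 5 bound what adjoint products reveal. We then iterate these bounds and remove the smoothing.

Fix the random seed. Discard empty rounds, so that $T\le sQ\le L$. Add the initial products $C_km_k$, and add a round $T+1$ consisting of the products $C_k\hat x_k$. We absorb these two products into $Q$. A superscript $t$ denotes the value at the end of round $t$, and $\bar u=\max_ku_k$.

**Definition 3.** The *regular event* $\mathcal E$ requires that $(x,h)$ is moderate, that $\sigma_{\min}(W(f))\ge\Lambda^{-A_0-1}$, and that for all $k$,

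$$\|C_k\|\le3\sqrt L,\quad\|e_k\|\le2\sqrt L,\quad\|x_k-m_k\|^2\le2Nr^2,\quad\|h-g\|^2\le2Lr^2.$$

It also requires, at every stage and for an orthonormal basis matrix $\mathsf V_k$ of $V_k$,

$$\det(\mathsf V_k^*C_kC_k^*\mathsf V_k)\ge1.\tag{8}$$

**Lemma 2.** *The probability that $(x,h)$ is moderate and $\mathcal E$ fails is at most $2L^{-2}$.*

*Proof.* The norm bounds are standard Gaussian tail estimates. Given $(x,h,\eta)$, the $f_k$ are independent with law $\mathcal{CN}(0,(\|x_k\|^2+\eta)I)$, so Lemma 1 applies after rescaling.

For (8), condition on $(x,h,\eta,f)$ and all $C_kx_k$. Then $y$ is fixed, and $C_k$ remains standard Gaussian on $x_k^\perp$. Whenever $V_k$ gains a new orthonormal direction $v$, the component of $C_k^*v$ orthogonal to the current $Z_k+\mathbb Cx_k$ is standard Gaussian in dimension at least $N/2$. Its norm is at least one except with probability $e^{-\Omega(N)}$. The Gram–Schmidt formula for the determinant gives (8). ∎

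**Lemma 3.** *With probability $1-e^{-\Omega(N)}$, for all $k$ and $1\le t\le T$,*

$$u_k^1\ge r^2,\qquad u_k^{t+1}\ge e^{-\varepsilon}\theta_k^tu_k^t.$$

*Proof.* After the initial products, $\operatorname{dist}^2(x_k,Z_k)\ge Nr^2/2$ with probability $1-e^{-\Omega(N)}$.

A later forward product either leaves $Z_k$ unchanged or adds one direction determined by $(y,\tau)$. In the second case, Proposition 1 shows that $\operatorname{dist}^2(x_k,Z_k)$ is multiplied by $e^{-X}$, where $X$ is conditionally exponential with rate $n_k-1\ge N/2$. This remains true given the earlier factors, which are functions of $(y,\tau,p_k,u_k)$.

Hence $\mathbb E\exp(\frac N4\sum X)\le2^Q$, and $\sum X\le\varepsilon$ except with probability $2^Qe^{-\varepsilon N/4}$. Both claims follow from $u_k\ge\operatorname{dist}^2(x_k,Z_k)$. ∎

**Lemma 4.** *On $\mathcal E$, outside an event of probability $e^{-\Omega(N)}$, every round ends with*

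$$\theta_k\ge1/L\quad\text{and}\quad u_k\ge\Lambda^{-5}\bar u\qquad\text{for all }k.\tag{9}$$

*Proof.* Integrating out $f$ replaces the Gaussian product in (5) by

$$\varphi\Big(y-\sum_lD_l\hat C_lp_l;\Sigma\Big),\qquad\Sigma=\sum_lD_l(u_lP_{V_l}^\perp+\eta I)D_l^*.$$

Condition on all remaining variables except $u_k$. Replacing $u_k$ by $(1+\delta)u_k$ changes $\Sigma$ to a matrix with $\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma$. It multiplies the density by at least

$$(1+\delta/\theta_k)^{n_k-1}e^{-\delta u_k/r^2}\det\Sigma/\det\Sigma'.\tag{10}$$

On $\mathcal E$ we have $\bar u\le2Nr^2$. If $\theta_k<1/L$, take $\delta=1/L$. Then (10) is at least $2^{n_k-1}e^{-3}$.

If $u_k<\Lambda^{-5}u_l$ for some $l$, take $\delta=1$. The subspace $\{w:D_l^*w\perp V_l\}$ has codimension at most $Q$. On it, moderation gives

$$w^*(\Sigma'-\Sigma)w\le u_k\Lambda^2\|w\|^2\le\Lambda^{-1}w^*\Sigma w.$$

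By the min–max principle, $\det\Sigma'/\det\Sigma\le2^Q(1+\Lambda^{-1})^L\le2^Qe$. Since $\theta_k\le1$ and $u_k\le r^2$, (10) is at least $2^{n_k-1-Q}e^{-2}$.

Apply (6) in both cases, and take a union bound over users and rounds. ∎

The next lemma uses **Lelong's monotonicity theorem** [20, Chapter III, Section 5]. Let $\mathcal X$ be a closed complex submanifold of pure dimension $d$ in an open ball of a Hermitian space. Let $\mathsf v(t)$ be the $2d$-dimensional volume of its intersection with the smaller concentric ball of radius $t$. Then $t^{-2d}\mathsf v(t)$ is nondecreasing. The center need not lie on $\mathcal X$.

**Lemma 5.** *There is a constant $A_1$ such that, at the end of any fixed round, the following event has probability $e^{-\Omega(N)}$: $\mathcal E$ and (9) hold, and*

$$\bar u\le r^2\Lambda^{-A_1},\qquad\eta\le L^{-2}\min_ku_k,\qquad\Big(\prod_k\theta_k\Big)^{1/s}<e^{-\varepsilon}\rho.\tag{11}$$

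*Proof.* Set $\delta=\varepsilon\rho$ and $\lambda=1+\delta\le2$. The exponents in $\Lambda^{O(1)}$ below do not depend on $A_1$, which is chosen sufficiently large.

*Step 1: A positive definite form.* Introduce auxiliary observations $\tilde p_k=p_k+L^{-4}\sqrt{u_k}\,\zeta_k$, where the $\zeta_k$ are independent standard Gaussians in $Z_k$. Condition on $(y,\tau,\tilde p)$. Write $v=(u,\eta)$ and $\xi=(h,f,p)$, and put

$$\mathcal X=\{W(f)h=y\}\times\prod_kZ_k,\qquad d=sL-M+\sum_k\dim Z_k.$$

By Proposition 1, the density with respect to $dv\,d\nu_y\,dp$ is proportional to $\pi(v,\xi)\,\mathsf c(v)\,e^{-\Psi_v(\xi)}$, where

$$\Psi_v(\xi)=\sum_k\Big[\frac{L^8}{u_k}\|p_k-\tilde p_k\|^2+\big\|(u_kP_{V_k}^\perp+\eta I)^{-1/2}(f_k-\hat C_kp_k)\big\|^2\Big]$$

and $\mathsf c(v)$ is the Gaussian normalizing constant. These satisfy

$$\Psi_{\lambda v}=\Psi_v/\lambda,\qquad\mathsf c(\lambda v)=\lambda^{-d-M}\mathsf c(v).\tag{12}$$

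At the true point, $f_k-\hat C_kp_k=P_{V_k}^\perp C_kP_{U_k}^\perp x_k+\sqrt\eta\,e_k$. On $\mathcal E$, the second term in each bracket is therefore at most $25L$. Also, all $\|\zeta_k\|^2\le L$ except with probability $e^{-\Omega(N)}$. Thus $\Psi_v\le26sL\le L^2$.

It suffices to bound the event $E$ defined by (8), (9), (11), the conditions of $\mathcal E$ on $(x,h,f)$, and

$$\|\hat C_k\|\le L,\qquad\|f\|\le\Lambda^2,\qquad\Psi_v(\xi)\le L^2.$$

This event depends only on $(y,\tau,\tilde p,v,\xi)$. Fix $v$ whose section $E_v$ is nonempty, and choose $\xi^\circ\in E_v$.

*Step 2: Localization.* Let $\mathcal R=\{\xi\in\mathcal X:\Psi_v(\xi)\le4L^2\}$. On $\mathcal R$,

$$\|p_k-p_k^\circ\|\le3L^{-3}\sqrt{u_k},\qquad\|f-f^\circ\|\le\Lambda\sqrt{\bar u}.$$

Since $\|W(f-f^\circ)\|\le\|f-f^\circ\|$, we have $\sigma_{\min}(W(f))\ge\Lambda^{-O(1)}$ on $\mathcal R$. The identity $W(f)(h-h^\circ)=W(f^\circ-f)h^\circ$ then gives

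$$\|h-h^\circ\|^2\le\omega:=\Lambda^{A_2}\bar u\tag{13}$$

for a constant $A_2$ independent of $A_1$. In particular, all $D_k$ are invertible on $\mathcal R$.

The total exponent in the exponential factors of $\pi$ changes by at most one when $\xi$ moves within $\mathcal R$ and $v$ is replaced by $\lambda v$. Moreover, $|a_k-a_k^\circ|\le L^{-2}u_k$ on $\mathcal R$. Since $\theta_k^\circ\ge1/L$, any $\xi,\xi'\in\mathcal R$ satisfy

$$\frac{\lambda u_k-a_k'}{u_k-a_k}\ge\Big(1+\frac\delta{\theta_k^\circ}\Big)\frac{1-1/L}{1+1/L}.$$

Convexity of $t\mapsto\log(1+\delta e^t)$ and (11) give $\prod_k(1+\delta/\theta_k^\circ)\ge(1+\varepsilon e^\varepsilon)^s$. Using $sN\le L$, we obtain

$$\inf_{\mathcal R}\pi(\lambda v,\cdot)\ge c_2(1+\varepsilon e^\varepsilon)^{s(N-Q-1)}\sup_{\mathcal R}\pi(v,\cdot)\tag{14}$$

with an absolute constant $c_2>0$.

*Step 3: The coarea Jacobian.* The function

$$|\xi|^2:=\Psi_v(\xi)+\|h-h^\circ\|^2/\omega$$

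is the squared distance from a point in a Hermitian metric. By (13), $\Psi_v\le|\xi|^2\le\Psi_v+1$ on $\mathcal R$.

Let $\mathrm{vol}$ be the volume on $\mathcal X$ in this metric. The coarea formula shows that $d\nu_y\,dp$ is a constant multiple of $d\mathrm{vol}/\det(J\Gamma J^*)$. Here $\Gamma$ is the $(h,f)$ block of the inverse metric:

$$\Gamma=\operatorname{diag}(\omega I,\Gamma_1,\dots,\Gamma_s),\qquad\Gamma_k=u_kP_{V_k}^\perp+\eta I+L^{-8}u_k\hat C_k\hat C_k^*.$$

Define $\Gamma'\succeq\Gamma$ by replacing each $\Gamma_k$ with $(1+2L^{-2})u_kI$. By (8), the $V_k$ block of $P_{V_k}^\perp+L^{-8}\hat C_k\hat C_k^*$ has determinant at least $L^{-8Q}$. The Schur complement of that block is at least $I$. Therefore $\det\Gamma'/\det\Gamma\le eL^{8sQ}$.

The eigenvalues of $\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}$ lie in $(0,1]$. By interlacing, every compression of this matrix has determinant at least that of the whole matrix. Hence

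$$e^{-1}L^{-8sQ}\le\frac{\det(J\Gamma J^*)}{\det(J\Gamma'J^*)}\le1.$$

On $\mathcal R$, the matrix

$$J\Gamma'J^*=\omega W(f)W(f)^*+(1+2L^{-2})\sum_ku_kD_kD_k^*$$

is at least $\bar u\Lambda^{-O(1)}I$ and varies in norm by at most $\bar u^{3/2}\Lambda^{O(1)}$. Its determinant therefore varies by a factor of at most two. Thus the density of $d\nu_y\,dp$ with respect to $\mathrm{vol}$ varies on $\mathcal R$ by a factor of at most $2eL^{8sQ}$.

*Step 4: Monotonicity.* The set $\mathcal X\cap\{|\xi|<2L\}$ lies in $\mathcal R$, where $J$ has full rank. It is therefore a closed complex submanifold of that ball, of dimension $d$. Let $\psi(t)=e^{-t}\mathbf 1_{t\le L^2+1}$. Applying Lelong's theorem to the level sets of $\psi$ gives

$$\int_{\mathcal X}\psi(|\xi|^2/\lambda)\,d\mathrm{vol}\ge\lambda^d\int_{\mathcal X}\psi(|\xi|^2)\,d\mathrm{vol}.$$

Consequently,

$$\int_{\mathcal R}e^{-\Psi_{\lambda v}}\,d\mathrm{vol}\ge e^{-1}\lambda^d\int_{E_v}e^{-\Psi_v}\,d\mathrm{vol}.$$

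Together with (12), (14) and Step 3, this verifies (6) with

$$R=c_3L^{-8sQ}\lambda^{-M}(1+\varepsilon e^\varepsilon)^{s(N-Q-1)},$$

where $c_3>0$ is absolute. Now $\lambda^M\le e^{\varepsilon sN}$ and $1+\varepsilon e^\varepsilon>e^\varepsilon$. For sufficiently small $c_1$, it follows that $R\ge e^{\Omega(sN)}$. ∎

*Proof of Theorem 1.* Work on $\mathcal E$, outside the exceptional events of Lemmas 3–5. Then $u_k^1\ge r^2$ and $u_k^{t+1}\ge u_k^t/(eL)$. With probability tending to one as $\eta_0\to0$, we have $\eta\le r^2(eL)^{-L-2}$. This gives the condition on $\eta$ in (11) in every round.

Let $t_0$ be the first round with $\bar u^{t_0}\le r^2\Lambda^{-A_1}$, or $T+1$ if there is none. Then $\bar u^{t_0}\ge r^2\Lambda^{-A_1}/(eL)$. Let $\mathsf g_t$ be the geometric mean of the $u_k^t$. Since $\bar u^t$ is nonincreasing, Lemmas 3 and 5 give

$$\mathsf g_{t+1}\ge e^{-2\varepsilon}\rho\,\mathsf g_t\qquad(t_0\le t\le T).$$

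Using (9) at rounds $t_0$ and $T+1$, we obtain for every $k$

$$\operatorname{dist}^2(x_k,\mathbb C\hat x_k)\ge u_k^{T+1}\ge r^2\Lambda^{-A_1-11}(e^{-2\varepsilon}\rho)^T.$$

Since $\|x_k\|\le\Lambda$ and $e^{-\varepsilon}\ge1-\varepsilon$, the event in Theorem 1 has probability at most $3L^{-2}$ in the smoothed model, for all small $\eta_0$.

It remains to remove the smoothing. Apply the theorems of Lusin and Tietze to the finitely many query and output maps, each under its input law in the noiseless run. This gives a continuous algorithm with the same schedule, whose noiseless run agrees with the original except with probability $L^{-2}$.

Couple the smoothed models so that $\eta/\eta_0$ is fixed. As $\eta_0\to0$, the continuous algorithm's output converges almost surely to its noiseless output. The error inequality in Theorem 1 is an open condition on that output. By Fatou's lemma, the event in Theorem 1 has noiseless probability at most $3L^{-2}$ for the continuous algorithm. For the original algorithm, it has probability at most $4L^{-2}\le1/L$. ∎

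## Appendix C: Proof of Theorem 2

We first locate the spectrum of the linearized iteration, then control the nonlinear terms, and finally analyze the initialization.

We use the following result of Bandeira, Boedihardjo and van Handel [21, Corollary 2.2, Lemma 2.5, and the smallest singular value bound in Section 3]. Let $G$ be a centered Gaussian matrix with $M$ rows and at most $M$ columns. Suppose $\mathbb EG^*G=\alpha I$, $\mathbb EGG^*=\beta I$, and the covariance matrix of its entries has norm at most one. With probability at least $1-2e^{-t^2}$, every singular value satisfies

$$|\sigma_i(G)-\sqrt\alpha|\le\sqrt\beta+O(\alpha^{1/4}\log^{3/4}M+t).\tag{15}$$

### A. Spectrum of the Linearized Iteration

For a starting point $x^0$, use the quantities in Algorithm 1 to define

$$G=S^{-1/2}\big[\sqrt{w_1}F_1C_1P_1,\dots,\sqrt{w_s}F_sC_sP_s\big],\qquad H=\frac sMG^*G.$$

The matrix $H$ does not depend on the choice of $\Pi$.

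First take $x_k^0=x_k/\|x_k\|$. Condition on $f^0$ satisfying the conclusion of Lemma 1. Then $h_k^0=\|x_k\|h_k$, and the quantities $F_k,w_k,S$ are fixed. Each $C_k$ remains standard Gaussian on $x_k^\perp$.

Restricted to $\bigoplus_kx_k^\perp$, the matrix $G$ has $\mathbb EGG^*=(N-1)I$ and, by (7), $\mathbb EG^*G=(M/s)I$. Its columns are independent, with covariances $w_kS^{-1/2}S_kS^{-1/2}\preceq I$. Apply (15) with $t=2\sqrt{\log L}$. Since $M/s\le N^2/\log^4L$, the singular values of $\sqrt{s/M}\,G$ lie within $(1+o(1))\sqrt\rho$ of one. Changing the phases of the $x_k^0$ does not affect them.

Fix this event, together with $\|C_k\|\le3\sqrt L$ for all $k$. Its probability is at least $1-1/L$. The rest of part (a) is deterministic, and the exponents in $\Lambda^{O(1)}$ do not depend on $A$.

Take any $x^0$ with $\gamma\le\Lambda^{-A}$, and align the phases of the normalized true messages with it. By Lemma 1, the quantities $f^0$, $h^0$ and a suitable choice of $\Pi$ are within $\gamma\Lambda^{O(1)}$ of their values at the truth. By Proposition 2, so are the weights and $H$.

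For large $A$, Weyl's inequality places the spectrum of $H$ on $\bigoplus_k(x_k^0)^\perp$ in $[(1-q)^2,(1+q)^2]$. On this space we may therefore write

$$(1+q^2)I-H=2qY,\qquad Y=Y^*,\quad\|Y\|\le1.$$

### B. Error Contraction

Rescale the truth to $(x^\natural,h^\natural)$ so that $x_k^\natural-x_k^0\perp x_k^0$ and $y$ is unchanged. All errors $e_k^t=x_k^\natural-x_k^t$ are orthogonal to $x_k^0$. The residual is exactly

$$z^t=\big(I-W(f^t)W(f^t)^+\big)\sum_k\operatorname{diag}(Bh_k^\natural)C_ke_k^t.$$

Set $\zeta_k^t=e_k^t/\sqrt{w_k}$. Since $\Pi W(f^0)=0$, Algorithm 1 gives

$$\zeta^{t+1}=2qY\zeta^t-q^2\zeta^{t-1}+E_t\zeta^t,\qquad\|E_t\|\le(\gamma+\|e^t\|)\Lambda^{O(1)},$$

as long as the last bound is at most one.

The homogeneous recursion is solved by Chebyshev polynomials of the second kind in $Y$. The polynomial of degree $i$ has norm at most $i+1$. Variation of constants, with $\zeta^{-1}=\zeta^0$, yields

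$$\|\zeta^t\|\le(2t+1)q^t\|\zeta^0\|+\sum_{i=1}^tiq^{i-1}\|E_{t-i}\|\,\|\zeta^{t-i}\|.\tag{16}$$

Put $q_1=(1+\varepsilon)\sqrt\rho<1$ and $C_\varepsilon=\sum_{i\ge0}(2i+1)(q/q_1)^i$. We claim that $\|\zeta^t\|\le2C_\varepsilon q_1^t\|\zeta^0\|$.

Suppose the claim holds before time $t$. Since $\|\zeta^0\|\le\gamma\Lambda^{O(1)}$ and $q\ge L^{-1/2}$, a large $A$ ensures $\|E_j\|\le q/(2C_\varepsilon)$ for $j<t$. Each of the two terms in (16) is then at most $C_\varepsilon q_1^t\|\zeta^0\|$, which proves the claim. Part (a) follows from $\sin\angle(x_k^t,x_k)\le\|\zeta^t\|$.

### C. Initialization

For each batch, summing a geometric series shows that every entry of $2n\sum_{j\in\mathcal B}b_jb_j^*-I$ is $O(n/L)$. Since $nK/L=o(1)$,

$$\sum_{j\in\mathcal B}\tilde b_j\tilde b_j^*\preceq4nI,\qquad\|\tilde b_j\|\le4n\sqrt{K/L}.$$

Condition on the earlier stages, and let $\delta=\max_{j,k}\sqrt L\,\|b_j^*(X_k-\hat X_k)\|$. On a fresh batch, $z_j$ is Gaussian with variance at most $s\delta^2/L$, and $\mathbb EY_k=\mathbb EY_k'=X_k$. The vector $v_k$ is independent of $Y_k'$.

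Both $Y_k-X_k$ and, given $v_k$, the scalars $\sqrt L\,b_l^*(Y_k'-X_k)v_k$ are sums of independent centered terms. Their variance parameters and the sub-exponential norms of their terms are bounded, respectively, by

$$\sigma^2=O\big(ns(N+K)\delta^2/L\big),\qquad R=O\big(n\sqrt s\,(N+K)\delta/L\big).$$

Truncate the terms at $O(R\log L)$ and apply the matrix Bernstein inequality [22]. Except with probability $L^{-5}$, each sum has norm

$$O\big(\sigma\sqrt{\log L}+R\log^2L\big)=O\big(\delta/(\mu\log L)\big).\tag{17}$$

Next we show that $\|X_k(I-v_kv_k^*)\|=O(\|Y_k-X_k\|)$. This is immediate if $\chi:=\|Y_k-X_k\|/\|X_k\|\ge1/4$. Otherwise, the leading right singular vectors of $X_k$ and $Y_k$ make an angle $O(\chi)$, and $\sigma_2(Y_k)/\sigma_1(Y_k)\le4\chi/3\le1/3$. The power method starts at an angle with tangent at most $L^3$, except with probability $L^{-5}$. It therefore ends with tangent $O(\chi)$, as required.

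By (17), the updated estimate satisfies

$$\sqrt L\,\|b_l^*(Y_k'v_kv_k^*-X_k)\|\le\sqrt L\,|b_l^*(Y_k'-X_k)v_k|+\mu\|X_k(I-v_kv_k^*)\|\le\delta/2.$$

A union bound shows that $\delta$ at least halves at every stage, with probability at least $1-1/L$. Initially $\delta\le\sqrt L\Lambda^2$. We also have $\|X_k-\hat X_k\|_F\le\delta$ and $\|X_k\|\ge\Lambda^{-2}$. After $n$ stages,

$$\sin\angle(\bar v_k,x_k)\le2^{-n}\Lambda^5\le\Lambda^{-A}.$$

This proves part (b). ∎
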